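# Thinking on a Budget: Order-Optimal Planning Beyond Visibility in Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Locally Interdependent Multi-Agent MDP, limited visibility forces a worst-case loss of order $\varepsilon=\gamma^{c+1}\tilde r/(1-\gamma)$. Here $\tilde r$ bounds the reward, and $c$ is the number of steps for which agents out of view cannot interact. DeWeese and Qu (2025) introduced Extended Cutoff Policies, which plan with beliefs about unseen agents. Their guarantee exceeds $\varepsilon$ by a factor of at least $1/(1-\gamma)$, and by a further factor of the number of agents $n$ in their generalized model.

We remove both factors. Adding a decentralized audit with budget $K$ to any Extended Cutoff Policy makes its loss at most $(2K+4)\varepsilon$, in both models and for arbitrary beliefs. The audit needs no additional planning. It also preserves the value of good beliefs: in the standard model, the loss is at most $1+O(1/K)$ times the regret of the proposed actions, plus $e^{-\Omega(K)}\varepsilon$. No decentralized policy improves on this exponential trade-off.

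Some modification of the class is necessary. We determine the worst case of the unaudited class up to universal constants and find that both factors occur. The factor $n$ occurs even in the standard model, which corrects the earlier theorem.

## 1 Introduction

Robots and vehicles that share a space interact only at short range, and they usually see only a little farther. The Locally Interdependent Multi-Agent MDP of DeWeese and Qu (2024) models this situation. Agents that cannot see each other cannot interact for $c$ steps, so looking exactly $c$ steps ahead gives a decentralized policy. It loses at most $2\varepsilon$ against the fully observable optimum, and a loss of order $\varepsilon$ is unavoidable.

That policy is myopic, and it forgets agents as soon as they leave its view. DeWeese and Qu (2025) therefore proposed the Extended Cutoff Policy Class. Each group of agents forms a belief about the agents it cannot see, and then plans with a longer horizon and a larger radius. Their main theorem covers every way of forming beliefs. With $H=1/(1-\gamma)$ and $\gamma\ge 1/2$, it states a loss of $O(H\varepsilon)$ in the standard model. In the generalized model, where nearby agents can affect each other's transitions, it states $O(nH\varepsilon)$.

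These bounds have the optimal order only when $\gamma$ and $n$ are held fixed. Yet long horizons and large teams are the cases in which one most wants to plan beyond visibility. We therefore ask:

*Can agents plan with arbitrary beliefs, benefit when those beliefs are good, and still lose only $O(\varepsilon)$ when they are bad?*

We show that they can.

### 1.1 Contributions

We construct the Audited Cutoff Policy Class. Each agent records how much locally verifiable reward it has given up in order to follow a belief. When the total passes a budget $K$, the agent plans myopically for a while. Our results answer three questions.

*(1) Can the extra factors be removed?* Every audited policy loses at most $(2K+4)\varepsilon$, in both models (Theorem 1).

*(2) Would a better analysis of the original class have sufficed?* It would not. Theorem 2 gives matching upper and lower bounds for that class. The table lists losses in units of $\varepsilon$. It assumes $\gamma\ge1/2$, a large $c$, a long planning horizon, and a planning radius larger than the visibility. The number $c'$ is the analogue of $c$ for the planning radius.

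| | Standard | Generalized |
|---|---|---|
| Stated by DeWeese and Qu (2025) | $O(H)$ | $O(nH)$ |
| Worst case of their class (Theorem 2) | $\Theta(H+nH\gamma^{c'-c})$ | $\Theta(nH)$ |
| Audited class (Theorem 1) | $\le 2K+4$ | $\le 2K+4$ |
| Any decentralized policy | $\Omega(1)$ | $\Omega(1)$ |

*(3) What does the audit cost when beliefs are good?* In the standard model its additive cost is exponentially small in $K$, with constants independent of $n$ and $\gamma$ (Theorem 3). The exponential form is optimal (Theorem 5). In the generalized model we prove the corresponding statement only for $K$ of order $n$ or more. There, keeping this second guarantee saves the factor $H$ but not the factor $n$.

### 1.2 Related Work

The model and the Dependence Time Lemma are due to DeWeese and Qu (2024). With a slightly different definition of $\tilde r$, they prove the bound $2\varepsilon$ for the First Step Finite Horizon Optimal Policy. They also prove bounds of order $H\varepsilon$ for the Amalgam and Cutoff Policies, and a lower bound of $\gamma\varepsilon/2$. The order $\varepsilon$ was thus known for one myopic policy. Our contribution is to attain it for every planning horizon, planning radius and belief mechanism of DeWeese and Qu (2025), while retaining their benefit.

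In later work, DeWeese, Li and Qu (2026) analyze group decentralized replanning for lifelong path finding. Their bound has the factor $(1-\gamma)^{-2}$ and concerns the version of their algorithm that ignores out-of-view agents. Wang, Cao and Tang (2026) bound the loss of a fixed partition into teams by a discounted cut weight. Our Lemma 8 is a variant of their bound and of the cut estimates of DeWeese and Qu (2025).

Seeking both good performance under accurate advice and safety under bad advice is the theme of learning-augmented algorithms (Lykouris and Vassilvitskii, 2021). Budgets on the deviation from a robust baseline have been used for centralized MDPs (Li, Lin, Ren and Wierman, 2023) and for online convex optimization on networks (Li, Yang, Wierman and Ren, 2024). We borrow that idea. The difficulty here is that groups merge and split, and no group observes the team's loss.

Scherrer and Lesner (2012) used periodic non-stationary policies to save a factor $H$ in approximate dynamic programming, and our epochs play a similar role. Our tail estimate follows the level-set arguments of John and Nirenberg (1961) and Garsia (1973).

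## 2 Background

### 2.1 Locally Interdependent Multi-Agent MDP

**Agents:** Each agent $i\in\mathcal N=\{1,\dots,n\}$ has finitely many states and actions. A state $s_i$ consists of an internal state and a position in a common metric space. We write $d(s_i,s_j)$ for the distance between positions. No agent moves more than distance $1$ in a step.

Fix radii $0\le\mathcal R<\mathcal V$. For $A\subseteq\mathcal N$, join two agents of $A$ when they are within distance $\mathcal R$. The connected components form the dependence partition $D(s_A)$. Using $\mathcal V$ instead gives the partition $Z(s_A)$, whose blocks are called *groups*.

**Definition 1.** In the *generalized* model, the MDP $\mathcal M_A$ on the agents $A$ has discount $\gamma\in(0,1)$ and
$$P_A(s'_A\mid s_A,a_A)=\prod_{g\in D(s_A)}P_g(s'_g\mid s_g,a_g),\qquad r_A(s_A,a_A)=\sum_{g\in D(s_A)}\sum_{i,j\in g}\bar r_{ij}(s_i,a_i,s_j,a_j).$$
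The model is *standard* if $P_g=\prod_{i\in g}P_i(s_i'\mid s_i,a_i)$ and $\bar r_{ij}=0$ whenever $d(s_i,s_j)>\mathcal R$. The system to be controlled is $\mathcal M_{\mathcal N}$.

**Policies:** In a *group decentralized* policy, each group chooses its members' actions from what those members have observed or been told within their groups so far. It may randomize.

**Notation:** Let $w_{ij}=\max|\bar r_{ij}|$ and $\tilde r=\sum_{i,j}w_{ij}>0$. Let $w(A)$ be the sum of $w_{ij}$ over ordered pairs with $i\in A$ or $j\in A$. Put
$$c=\Big\lfloor\frac{\mathcal V-\mathcal R}2\Big\rfloor,\qquad H=\frac1{1-\gamma},\qquad \sigma(h,h')=\sum_{t=h+1}^{h'}\gamma^t,\qquad \varepsilon=\sigma(c,\infty)\,\tilde r=\frac{\gamma^{c+1}\tilde r}{1-\gamma}.$$
Empty sums are zero.

**Values:** For $0\le h\le\infty$, let $Q_h(s_A,a_A)$ be the optimal discounted reward in $\mathcal M_A$ over times $0,\dots,h$, given the first action $a_A$. Let $V_h=\max_{a_A}Q_h$, and define the *gap* $\Delta_h=V_h-Q_h\ge0$. All three are zero when $h=-1$ or $A=\varnothing$.

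The *loss* of a policy is $\ell^\pi(s)=V_\infty(s)-V^\pi(s)$. The performance difference identity (Kakade and Langford, 2002), obtained by telescoping the Bellman equation, gives
$$\ell^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\Delta_\infty(s(t),a(t)).\tag{1}$$

### 2.2 Extended Cutoff Policy Class

**Computation:** Fix $\xi\ge0$ and an integer $\eta\ge0$. Put
$$\mathcal V_{comp}=\mathcal V+\xi,\qquad c'=\lfloor(\mathcal V_{comp}-\mathcal R)/2\rfloor,\qquad L=c+\eta.$$
Let $Z_{comp}$ be the partition defined by the radius $\mathcal V_{comp}$.

The Cutoff MDP starts with a set $p$ of agents as one block. After each transition it splits every block according to $Z_{comp}$. Distinct blocks never merge or interact. Its Bellman equations (DeWeese and Qu, 2025, Section 2.3), indexed by the remaining horizon, are $V^{\mathcal C}_{-1}=0$ and
$$Q_h^{\mathcal C}(s_p,a_p)=r_p(s_p,a_p)+\gamma\,\mathbb E\sum_{y\in Z_{comp}(s'_p)}V^{\mathcal C}_{h-1}(s'_y),\qquad V^{\mathcal C}_h=\max_{a_p}Q_h^{\mathcal C}.$$
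The *planner* maps $s_p$ to a fixed maximizer of $Q^{\mathcal C}_L(s_p,\cdot)$.

**Extraction:** A *belief* of a group $z$ is a state $\hat s_p$ with $z\in Z(\hat s_p)$ and $\hat s_z=s_z$. An *extraction method* produces a belief from the group's information, possibly at random. In an *Extended Cutoff Policy*, every group evaluates the planner at its belief and plays its own part of the result.

The original definition also asks that the belief lie within one $\mathcal V_{comp}$-component. Our upper bounds do not need this condition, and our examples satisfy it.

**Previous guarantee:** Theorem 1 of DeWeese and Qu (2025) states that every such policy satisfies
$$\ell^\pi(s)\le\beta\,\frac{\gamma^{c-1}}{1-\gamma}\,\tilde r=\beta\gamma^{-2}\varepsilon.\tag{2}$$
We have restored the factor $\tilde r$ that appears in their proof. Their explicit $\beta$ lies in $[4H,13H]$ for the standard model and in $[4nH,17nH]$ for the generalized model.

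## 3 Main Results

### 3.1 Audited Cutoff Policy Class

A false belief can lead a group to pay about $\varepsilon$ now for a benefit that is more than $c$ steps away. If the belief is renewed at every step, so is the payment. The group cannot verify the benefit, but it can measure the payment exactly, because the next $c$ steps involve only agents that it sees. The audit limits these payments.

**Epochs and cells:** Assume $\gamma^{c+1}\le1/2$. Let $T\le c+1$ be the least integer with $\gamma^T\le1/2$, and divide time into *epochs* of $T$ steps. At step $k\in\{0,\dots,T-1\}$ of an epoch, two agents belong to the same *cell* if they were in the same group at each of the steps $0,\dots,k$. Every cell lies inside a group, and during an epoch cells can only split.

**Shares:** Agent $i$ receives the share
$$\mu_i=\frac1{3n}+\frac1{3\tilde r}\sum_j(w_{ij}+w_{ji}).$$
Writing $\mu(A)=\sum_{i\in A}\mu_i$, we have $\mu(\mathcal N)=1$, $\mu_i\ge1/(3n)$ and $w(A)\le3\tilde r\mu(A)$.

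**Definition 2.** Let $\pi$ be an Extended Cutoff Policy and let $K\ge0$. In the *Audited Cutoff Policy* $\pi^K$, each agent keeps a meter, which is reset to $0$ at the start of every epoch. The agent is *active* while its meter is at most $K$, and *suspended* otherwise. At step $k$ of an epoch, each group does the following.

1. It draws a belief from the extraction method of $\pi$ and deletes its own suspended members from it. It then evaluates the planner, which gives a proposal $\hat a_i$ for each active member.
2. For each active cell $q$ in the group, it adds
$$\frac{\gamma^k\,\Delta_{c-k}(s_q,\hat a_q)}{\varepsilon\,\mu(q)}$$
to the meter of every member of $q$.
3. Each cell $q$ that is still active plays $\hat a_q$. Every other cell $q$ plays a maximizer of $Q_{c-k}(s_q,\cdot)$.

If $\gamma^{c+1}>1/2$, we set $\pi^K=\pi$ and regard all agents as active.

Members of a cell always have equal meters, so the rule is well defined. It is group decentralized, and $K=\infty$ recovers $\pi$. By Lemma 7, $Q_h=Q^{\mathcal C}_h$ for $h\le c$. The audit therefore uses only tables that the planner has already computed.

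### 3.2 Results

#### 3.2.1 Arbitrary Beliefs

**Theorem 1.** *In the standard or generalized model, for every $\xi$, $\eta$, extraction method, budget $K\ge0$ and state $s$,*
$$\ell^{\pi^K}(s)\le(2K+4)\,\frac{\gamma^{c+1}}{1-\gamma}\,\tilde r.$$
*Conditional on any history of the policy, the loss from that time onward, discounted from that time, is at most twice this bound.*

The second statement shows that the guarantee does not rely on being careful only near time $0$. Without the audit, neither statement is available.

**Theorem 2.** *Every Extended Cutoff Policy satisfies*
$$\ell^\pi(s)\le\begin{cases}2\varepsilon+4H\tilde r\,\sigma(c,L)+2nH\tilde r\,\sigma(c'+1,L)&\text{in the standard model,}\\[2pt]2\varepsilon+2nH\tilde r\,\sigma(c,L)&\text{in the generalized model.}\end{cases}$$
*Conversely, let $\xi>0$, $n\ge3$ and $n\,\sigma(c,\infty)\le1$. For each quantity below, there are an $n$-agent instance, an extraction method and a state at which the loss is at least that quantity:*

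- *(a) $\frac13H\tilde r\,\sigma(c,L)$, in the standard model;*
- *(b) $\frac13(n-2)H\tilde r\,\sigma(c'+1,L)$, in the standard model;*
- *(c) $\frac13(n-1)H\tilde r\,\sigma(c+1,L)$, in the generalized model.*

Theorem 5 below supplies a further lower bound of $\varepsilon/60$. Under the hypotheses of the converse, the standard bound is therefore tight up to a universal constant. So is the generalized bound when $\gamma\ge1/2$ and $\eta\ge2$.

Since $H\tilde r\sigma(c,L)\le\min\{\eta,H\}\,\varepsilon$, the generalized bound is always smaller than (2).

Part (b) shows that (2) cannot hold as stated in the standard model. Take $\xi=2$ and $\eta=3$. For large $c$, the loss in (b) is at least $(n-2)\gamma^2\varepsilon/3$, which exceeds (2) once $n>2+39H\gamma^{-4}$. The earlier proof treats disconnections within a set of agents as unaffected by agents outside the set. This fails when an outside agent relays between two of its members.

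#### 3.2.2 Good Beliefs

Ignoring beliefs altogether would also satisfy Theorem 1, so we must show that the audit retains their value. Let $U(t)$ be the set of agents that are active when proposals are made at time $t$. Define the *proposal regret* along the audited trajectory by
$$\mathcal E(s)=\mathbb E\sum_{t\ge0}\gamma^t\Delta_\infty\big(s_{U(t)}(t),\hat a_{U(t)}(t)\big).$$
It is zero when the proposals are jointly optimal for the active agents. If no agent is ever suspended, it equals $\ell^\pi(s)$.

**Theorem 3.** *Let $\kappa=3$ in the standard model and $\kappa=6n$ in the generalized model. Let $K\ge16\kappa$ and $\zeta=e^{-K/(4\kappa)}$. For every Extended Cutoff Policy $\pi$ and state $s$:*

- *(a) $\ell^{\pi^K}(s)\le(1+16\kappa/K)\,\mathcal E(s)+4\kappa\zeta\varepsilon$.*
- *(b) $\ell^{\pi^K}(s)\le14n\,\big(\ell^\pi(s)+4\kappa\zeta\varepsilon\big)$.*
- *(c) If the transitions and the extraction method are deterministic, and also $K\ge4\kappa\ln(2n)$, then $\ell^{\pi^K}(s)\le21n\,\ell^\pi(s)$.*

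In the standard model with $K\ge48$, a single policy thus satisfies
$$\ell^{\pi^K}(s)\le\min\Big\{(2K+4)\,\varepsilon,\ \ \Big(1+\frac{48}K\Big)\mathcal E(s)+12e^{-K/12}\varepsilon\Big\}.$$

Parts (b) and (c) compare the audited policy directly with the unaudited one, at the cost of a factor $n$. DeWeese and Qu (2025) observe that their memory-based policy approaches joint optimality in deterministic systems whose agents start in view. By (c), any such convergence survives the audit, with $K=O(\log n)$ in the standard model.

The proposal regret can in turn be bounded by how often beliefs are wrong. Call a block $y\in Z_{comp}(s(t))$ *informed* if every group in $y$ with an active member evaluates the planner at the true state $s_{y\cap U(t)}(t)$. Let $M(t)$ be the union of the remaining blocks.

**Proposition 4.** *In the standard model, for every $K\le\infty$,*
$$\mathcal E(s)\le12\,\varepsilon\;\mathbb E\sum_{t\ge0}\gamma^t\mu(M(t))+2(n+1)H^2\gamma^{\min\{c',\,c+\eta\}+1}\,\tilde r.$$

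Thus the visibility scale $\varepsilon$ is charged only for misinformed agents. The remaining term decays exponentially in the planning radius and horizon.

Finally, the exponential term in Theorem 3 cannot be avoided.

**Theorem 5.** *Let $\xi>0$ and $\sigma(c,\infty)\le1$. There is a standard two-agent instance with states $s$ and $s'$ for which the following hold.*

- *(a) For $\eta\ge\lceil H\rceil$, some Extended Cutoff Policy started at $s$ always has correct beliefs and has zero loss.*
- *(b) For $0<K\le H/60$, every group decentralized policy $\pi$ with $\ell^\pi(s')\le K\varepsilon$ has $\ell^\pi(s)\ge2^{-60K}\varepsilon/30$.*

Taking $K=1/60$ shows that every group decentralized policy loses at least $\varepsilon/60$ at one of the two states. For constant $K$, Theorem 1 is therefore optimal up to a universal constant.

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

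## 4 Conclusion

Planning with unverified beliefs can cost a factor $nH$ more than limited visibility requires, because many groups can repeat the same mistake at every step. A local budget removes both factors. In the standard model it also achieves the optimal exponential trade-off between safety and the benefit of good beliefs. We have not optimized the constants. We also leave open whether the factors of $n$ in Theorem 3 are necessary.

## A Lower Bound Constructions

All instances lie in the Euclidean plane and use two kinds of agents.

- A *walker* starts at home. There it can *wait*, which costs $\theta$ and keeps it at home, or *go*, which is free and irreversible. After going it has no further choices.
- A *ghost* has a single action. One of its states, *parked*, is absorbing, is far from all walkers, and yields no reward.

Unspecified rewards are zero. Unspecified beliefs contain only the group itself. Distant idle agents may be added to reach $n$ agents.

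In Sections A.1–A.3 there are $N\le n$ walkers and one further reward term of size $1$. We take $\theta=\bar\sigma/2$, where $\bar\sigma$ is the sum $\sigma(\cdot,L)$ in the claimed bound. We may assume $\bar\sigma>0$. Then $\tilde r=1+N\theta\le3/2$.

In the true initial state, all walkers are at home and all ghosts are parked, so the optimal value is $0$. We give each walker a belief under which the planner strictly prefers to wait. Every walker then waits forever, and the loss is
$$NH\theta\ge\tfrac13NH\tilde r\,\bar\sigma,$$
as Theorem 2 claims.

### A.1 Corridor: Theorem 2(a)

Choose $d_0$ with
$$\mathcal V<d_0\le\min\{\mathcal V+\xi,\ \mathcal V+1,\ 2\mathcal V-\mathcal R,\ \mathcal R+2c+2\}.$$
One walker and one ghost each have a clock in $\{0,\dots,m+1\}$, where $m=L$. At clock $k$ they stand on a line at $-\max\{\mathcal R/2,d_0/2-k\}$ and $+\max\{\mathcal R/2,d_0/2-k\}$, respectively. The walker's home is clock $0$. Except when the walker waits, each clock advances by one per step until it reaches $m+1$.

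There is a pair reward of $-1$ when the two clocks are equal and lie in $\{c+1,\dots,m\}$. The agents are then at distance $\mathcal R$. Their distance in the corridor never exceeds $\mathcal V_{comp}$, so the planner never cuts them apart.

A walker at home that sees nobody believes that the ghost is at clock $0$. Going then has planned value $-\sigma(c,L)$. Waiting once and then going has value $-\theta$, which is larger.

### A.2 Relay: Theorem 2(b)

There are two ghosts and $n-2$ walkers. Each walker has its own site, and the sites are far apart. Choose $d_1$ and $v\ge0$ with
$$\mathcal V_{comp}<d_1\le\min\{2\mathcal V_{comp},\ \mathcal R+2c'+2\},\qquad v^2+d_1^2/4=\mathcal V_{comp}^2.$$
In the coordinates of its site, a walker's home is $(0,v)$. Going moves it permanently to $(0,v+1)$.

An unparked ghost has a fixed site and a clock $k$, which advances until it reaches $c'+2$. The positions of the two ghosts are
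$$\big(\pm\max\{\mathcal R/2,\ d_1/2-(k-1)_+\},\ 0\big).$$
They earn a pair reward of $1$ when they are at the same site and both clocks equal $c'+2$. Their distance is then $\mathcal R$.

Each walker at home that sees nobody believes that both ghosts are at its site with clock $0$. This belief is valid, because both are at distance $\mathcal V_{comp}>\mathcal V$ from the walker.

If the walker goes, all three pairwise distances exceed $\mathcal V_{comp}$ at time $1$. The ghosts are then cut apart, and the planned value is $0$.

If it waits once, the three agents are still connected at time $1$. From time $2$ onward, the ghosts are within $\max\{\mathcal R,d_1-2\}\le\mathcal V_{comp}$ of each other and need no relay. The planned value is $\sigma(c'+1,L)-\theta>0$.

### A.3 Shared Ghost: Theorem 2(c)

Give each of $n-1$ walkers its own distant copy of the corridor, with no pair reward. There is one ghost, whose unparked state specifies a corridor, a clock and a bit. If the ghost and that corridor's walker both have clock $c+1$, the bit switches on permanently. The generalized model allows this, because the two agents are then at distance $\mathcal R$. The ghost earns $-1$ whenever its bit is on.

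Each walker at home that sees nobody believes that the ghost is in its corridor, with clock $0$ and bit off. Going has planned value $-\sigma(c+1,L)$. Waiting once has value $-\theta$, which is larger.

### A.4 Random Departure: Theorem 5

Use the corridor of A.1 with $m=c+\lceil H\rceil$. Now let a ghost at clock $0$ stay there with probability $1/2$ and advance otherwise. Set $\theta=\sigma(c,m)/8$. Since $\sigma(c,m)\ge0.6\,\sigma(c,\infty)$ and $\tilde r=1+\theta\le9/8$, we have $\varepsilon\le15\theta$.

Let $s$ have both clocks at $0$. Let $s'$ have the walker at home and the ghost parked.

**Part (a).** At $s$, going costs $\sigma(c,m)/2=4\theta$ in expectation. Waiting until the ghost departs costs $\theta\sum_t(\gamma/2)^t\le2\theta$. Hence $\Delta_\infty(s,\text{go})\ge2\theta$, and it is optimal to wait exactly until the ghost has departed. The planner makes the same choices when $L\ge m$.

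By the choice of $d_0$, the two agents in the corridor see each other unless both clocks are $0$. Starting from $s$, the belief that an unseen agent has clock $0$ is therefore always correct.

**Part (b).** Let $\nu\in\{0,1,\dots,\infty\}$ be the random time at which the walker goes if it never sees the ghost. Then
$$\theta\,\mathbb E\sum_{t<\nu}\gamma^t=\ell^\pi(s')\le15K\theta.$$
By Markov's inequality, with probability at least $1/2$ we have $\sum_{t<\nu}\gamma^t\le30K\le H/2$. On this event $\gamma^\nu\ge1/2$, and so $\nu\le60K$.

Starting from $s$, the walker has the same observations for as long as the ghost stays at clock $0$. The ghost is still there at time $t$ with probability $2^{-t}$, independently of the walker's randomness. By (1),
$$\ell^\pi(s)\ge2\theta\,\mathbb E(\gamma/2)^\nu\ge\tfrac12\,\theta\,2^{-60K}\ge2^{-60K}\varepsilon/30.\qquad\blacksquare$$

## B Proofs

### B.1 Main Proof

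Call disjoint sets of agents $A,B$ *$h$-separated* at a state if $d(s_i,s_j)>\mathcal R+2h$ for all $i\in A$ and $j\in B$. Distinct groups are $c$-separated, and distinct blocks of $Z_{comp}$ are $c'$-separated. We use the following form of the Dependence Time Lemma of DeWeese and Qu (2024, 2025). The other lemmas are deferred to Section B.2.

**Lemma 6.** *If $A$ and $B$ are $h$-separated, where $h\ge-1$, then*
$$Q_h(s_{A\cup B},a_{A\cup B})=Q_h(s_A,a_A)+Q_h(s_B,a_B).$$
*The same additivity holds for $V_h$ and $\Delta_h$.*

*Proof.* The case $h=-1$ is trivial. For $h\ge0$, no dependence block meets both sets, so rewards add and transitions factor. After one step the sets are $(h-1)$-separated. Induction gives the claim for $Q_h$, and maximizing over actions gives it for $V_h$. ∎

If $\gamma^{c+1}>1/2$, every policy loses at most $2H\tilde r<4\varepsilon$ after any history. Since $\pi^K=\pi$ in that case, Theorems 1 and 3 are immediate. In their proofs we therefore assume $\gamma^{c+1}\le1/2$.

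**Notation within an epoch:** Fix an epoch, condition on the history up to its start, and index its states by $k=0,\dots,T$. At index $T$ we keep the cells of step $T-1$.

Agents in distinct cells at step $k$ were more than $\mathcal V\ge\mathcal R+2c$ apart at some step $k'\le k$. Hence distinct cells at step $k$ are $(c-k)$-separated. For a union $B$ of such cells, define
$$G_k(B)=\gamma^k(V_\infty-V_{c-k})(s_B(k)).$$
For $k<T$, also define
$$e_k(B,a)=\gamma^k\Delta_\infty(s_B(k),a_B),\qquad u_k(B,a)=\gamma^k\Delta_{c-k}(s_B(k),a_B).$$
We omit $a$ when it is the executed action. By Lemma 6, $u_k$ is additive over cells.

The loss of the epoch is $\Lambda=\mathbb E\sum_{k<T}e_k(\mathcal N)$. By (1), the total loss is the expected sum of the epoch losses with weights $\gamma^{jT}$, $j\ge0$. These weights sum to at most $2$.

**Proof of Theorem 1.** A cell $q$ that does not play a proposal has $u_k(q)=0$. For a cell that does, $u_k(q)$ is $\varepsilon\mu(q)$ times its meter increment. The increments that an agent incurs for executed proposals sum to at most $K$. Therefore, on every trajectory,
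$$\sum_{k<T}u_k(\mathcal N)\le\varepsilon\sum_i\mu_iK=K\varepsilon.$$

Condition on the history up to any step $k_0$, with or without the choices made at that step. Telescoping Lemma 10(a) gives
$$\mathbb E\sum_{k=k_0}^{T-1}e_k(\mathcal N)\le K\varepsilon+G_{k_0}(\mathcal N)-\mathbb E\,G_T(\mathcal N)\le(K+2)\varepsilon.$$
Adding the later epochs, we obtain
$$\text{remaining loss, discounted to the start of the current epoch}\ \le\ (2K+4)\varepsilon.\tag{3}$$
Both claims follow, since $\gamma^{k_0}>1/2$. ∎

**Proof of the upper bounds in Theorem 2.** Let $\Phi=V_\infty-V_c$, so that $|\Phi|\le\varepsilon$. The Bellman equations and the bound $|V_c-V_{c-1}|\le\gamma^c\tilde r$ give
$$\Delta_\infty(s,a)\le\Delta_c(s,a)+\Phi(s)-\gamma\,\mathbb E\,\Phi(s')+\gamma^{c+1}\tilde r.$$
Substituting in (1), telescoping and using Lemma 6, we get
$$\ell^\pi(s)\le2\varepsilon+\mathbb E\sum_{t\ge0}\gamma^t\sum_{z\in Z(s(t))}\Delta_c(s_z(t),a_z(t)).$$
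Apply Lemma 9 to each group. The bounds follow because there are at most $n$ groups and $\sum_zw(z)\le2\tilde r$. ∎

**Proof of Theorem 3.** A suspension can harm other agents and cause further suspensions. We control this in three steps, which prove (a). A fourth step proves (b) and (c).

Within an epoch, let $U_k$ be the active set before the meter update at step $k$, and let $U_{k+1}$ be the active set after it. Let $X_i$ be the final meter of agent $i$. Define
$$f(\lambda)=\mathbb E\,\mu\{i:X_i>\lambda\},\qquad F=f(K)=\mathbb E\,\mu(\mathcal N\setminus U_T),$$
$$\mathcal E_0=\mathbb E\sum_{k<T}e_k(U_k,\hat a(k)),\qquad Y=\mathbb E\sum_{k<T}u_k(U_k\setminus U_{k+1},\hat a(k)).$$
Thus $\mathcal E_0$ is the proposal regret of the epoch, and $Y\ge0$ is the total gap of the rejected proposals.

**Step 1: The loss is controlled by the suspended share.** Apply Lemma 11 with $B_k=U_k$. Suspended cells execute actions with $u_k=0$, so
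$$\Lambda\le\mathbb E\sum_ke_k(U_{k+1})+2\kappa\varepsilon F.$$
The agents in $U_{k+1}$ execute their proposals. Lemma 10(b), applied to $U_{k+1}\subseteq U_k$ and the action $\hat a(k)$, therefore gives
$$\mathbb E\sum_ke_k(U_{k+1})+Y\le\mathcal E_0+2\kappa\varepsilon F.$$
Combining the two inequalities,
$$\Lambda+Y\le\mathcal E_0+4\kappa\varepsilon F.\tag{4}$$

**Step 2: The meters satisfy a tail inequality.** Fix $\lambda\in[0,K]$. Let $B_{k+1}$ be the set of agents whose meter is at most $\lambda$ after the update at step $k$. These sets satisfy the hypotheses of Lemma 11.

The excess $(X_i-\lambda)_+$ is at most the sum of agent $i$'s increments over the steps with $i\notin B_{k+1}$. Each increment comes from an executed proposal or from a rejected one. Hence
$$\varepsilon\,\mathbb E\sum_i\mu_i(X_i-\lambda)_+\le\mathbb E\sum_ku_k(\mathcal N\setminus B_{k+1})+Y.$$
The left side equals $\varepsilon\int_\lambda^\infty f$. Lemma 11 and $e_k\ge0$ now give
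$$\int_\lambda^Kf\le\frac{\Lambda+Y}\varepsilon+2\kappa f(\lambda).$$
By Lemma 12 with $b=2\kappa$,
$$\frac K2\,F\le\frac{\Lambda+Y}\varepsilon+2\kappa\zeta.\tag{5}$$

**Step 3: Combining the two bounds.** Insert (4) into (5). Since $4\kappa\le K/4$, we obtain $F\le(4/K)(\mathcal E_0/\varepsilon+2\kappa\zeta)$. Returning to (4),
$$\Lambda\le\mathcal E_0+\frac{16\kappa}K\big(\mathcal E_0+2\kappa\zeta\varepsilon\big)\le\Big(1+\frac{16\kappa}K\Big)\mathcal E_0+2\kappa\zeta\varepsilon.$$
Summing over epochs proves (a).

**Step 4: Comparison with the unaudited policy.** Run $\pi$ while updating the meters but never suspending anyone. Step 2 applies to this run with $Y=0$, because Lemma 11 holds for every policy.

Let $\Lambda$ now denote the epoch loss of $\pi$. Let $\phi$ be the conditional probability that some meter exceeds $K$ during the epoch. Since $\mu_i\ge1/(3n)$, inequality (5) gives
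$$\phi\le3nf(K)\le\frac{6n}K\Big(\frac\Lambda\varepsilon+2\kappa\zeta\Big).\tag{6}$$

Couple $\pi$ and $\pi^K$ so that they agree until the first meter update that exceeds $K$. Let $\tau$ be the starting time of the epoch containing that update, with $\tau=\infty$ if there is none. The expected loss before the update is at most $\ell^\pi(s)$, because gaps are nonnegative. Applying (3) at the time of the update, which is a stopping time, gives
$$\ell^{\pi^K}(s)\le\ell^\pi(s)+(2K+4)\varepsilon\,\mathbb E\gamma^\tau.$$
Summing (6) over epochs gives $\mathbb E\gamma^\tau\le(6n/K)\big(\ell^\pi(s)/\varepsilon+4\kappa\zeta\big)$. Since $K\ge48$, we have $6(2K+4)/K\le12.5$. This proves (b).

Under the hypotheses of (c), $\phi\in\{0,1\}$ and $12n\kappa\zeta/K\le3/8$. So (6) implies $\phi\le\frac85\cdot\frac{6n}K\cdot\frac\Lambda\varepsilon$. The same calculation then gives $\ell^{\pi^K}(s)\le(1+20n)\,\ell^\pi(s)$. ∎

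**Proof of Proposition 4.** Fix $t$. Write $U=U(t)$, $M=M(t)$ and $h=\min\{c',L\}$, and evaluate all gaps at the proposals. The sets $U\cap M$ and $U\setminus M$ are $c$-separated. Lemma 8 and $w(A)\le3\tilde r\mu(A)$ give
$$\Delta_\infty(s_U)\le\Delta_\infty(s_{U\setminus M})+\Delta_c(s_{U\cap M})+6\varepsilon\mu(M).$$

Let $n_1$ be the number of informed blocks. On an informed block $y$, the joint proposal maximizes $Q_L^{\mathcal C}(s_{y\cap U},\cdot)$. By Lemma 7(b), its gap $\Delta_h$ is at most $2\sigma(h,\infty)\tilde r$. The blocks are $h$-separated, so Lemmas 6 and 7(a) give
$$\Delta_\infty(s_{U\setminus M})\le2(1+n_1)\,\sigma(h,\infty)\,\tilde r.$$

Let $n_2$ be the number of groups in $M$. Applying Lemma 9 to the active part of each of them gives
$$\Delta_c(s_{U\cap M})\le6\varepsilon\mu(M)+2n_2\,\sigma(h,\infty)\,\tilde r.$$
Add these bounds, use $n_1+n_2\le n$, and sum over $t$ with weights $\gamma^t$. ∎

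### B.2 Lemmas

**Lemma 7.**

- *(a) For $-1\le h\le h'\le\infty$, we have $|Q_{h'}-Q_h|\le\sigma(h,h')\tilde r$. The same bound holds for $V$.*
- *(b) For $0\le h\le\min\{c'+1,L\}$, we have $Q_h^{\mathcal C}=Q_h$ and $|Q_L^{\mathcal C}-Q_h|\le\sigma(h,L)\tilde r$.*
- *(c) In the standard model, $|Q_L^{\mathcal C}-Q_L|\le\sigma(c'+1,L)\tilde r$.*

*Proof.* Part (a) holds because each one-step reward has absolute value at most $\tilde r$. This is also true in the Cutoff MDP, so $|Q^{\mathcal C}_L-Q^{\mathcal C}_h|\le\sigma(h,L)\tilde r$.

For (b), it remains to prove $Q^{\mathcal C}_h=Q_h$, which we do by induction on $h$. The blocks of $Z_{comp}(s'_p)$ are $(h-1)$-separated, since $h-1\le c'$. The induction hypothesis and Lemma 6 give $\sum_yV^{\mathcal C}_{h-1}(s'_y)=V_{h-1}(s'_p)$, as required.

For (c), the Cutoff MDP on $p$ has the same physical dynamics as $\mathcal M_p$. It differs only by omitting $\bar r_{ij}$ once $i$ and $j$ lie in different blocks. This first happens at some time $t\ge1$, when their distance exceeds $\mathcal R+2c'$. The omitted terms therefore vanish through time $c'+1$. The two returns differ by at most $\sigma(c'+1,L)\tilde r$ on every trajectory, and so do their optimal values. ∎

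**Lemma 8.** *In the standard model, let $A$ and $B$ be $h$-separated, and let $h\le h'\le\infty$. Then*
$$\big|Q_{h'}(s_{A\cup B},a_{A\cup B})-Q_h(s_A,a_A)-Q_{h'}(s_B,a_B)\big|\le\sigma(h,h')\,w(A).$$
*The same bound holds with $V$ in place of $Q$, and twice this bound holds with $\Delta$ in place of $Q$.*

*Proof.* Compare the two returns
$$\sum_{t\le h'}\gamma^tr_{A\cup B}\qquad\text{and}\qquad\sum_{t\le h}\gamma^tr_A+\sum_{t\le h'}\gamma^tr_B.$$
Their terms agree through time $h$. After that they differ only in rewards involving an agent of $A$. They therefore differ by at most $\sigma(h,h')w(A)$ on every trajectory.

Transitions are independent, so the optimum of the second return, given the first action, is $Q_h(s_A,a_A)+Q_{h'}(s_B,a_B)$. This proves the bound for $Q$. Maximizing over the first action gives the bound for $V$, and subtracting gives the bound for $\Delta$. ∎

**Lemma 9.** *Let $\hat a_p$ be the planner's action at $\hat s_p$. Suppose $z\subseteq p$ is $c$-separated from $p\setminus z$ at $\hat s_p$. Then $\Delta_c(\hat s_z,\hat a_z)\le2\sigma(c,L)\tilde r$. In the standard model we also have*
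$$\Delta_c(\hat s_z,\hat a_z)\le2\sigma(c,L)\,w(z)+2\sigma(c'+1,L)\,\tilde r.$$

*Proof.* The action $\hat a_p$ maximizes $Q^{\mathcal C}_L$. Lemmas 6 and 7(b) therefore give
$$\Delta_c(\hat s_z,\hat a_z)\le\Delta_c(\hat s_p,\hat a_p)\le2\sigma(c,L)\tilde r.$$
In the standard model, Lemma 8 with $A=z$ and $B=p\setminus z$ gives
$$\Delta_c(\hat s_z,\hat a_z)\le\Delta_L(\hat s_p,\hat a_p)+2\sigma(c,L)w(z).$$
By Lemma 7(c), $\Delta_L(\hat s_p,\hat a_p)\le2\sigma(c'+1,L)\tilde r$. ∎

The next two lemmas hold for every policy, with $\kappa$ as in Theorem 3. We write $\mathbb E_k$ for expectation conditional on everything up to and including the choice of $a(k)$.

**Lemma 10.** *Let $B'\subseteq B$ be unions of cells at step $k\le T$.*

*(a) We have $|G_k(B)|\le\varepsilon$. For $k<T$,*
$$e_k(B)-u_k(B)=G_k(B)-\mathbb E_kG_{k+1}(B).$$

*(b) We have $|G_k(B)-G_k(B')|\le\kappa\varepsilon\mu(B\setminus B')$. For $k<T$ and any action $a$,*
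$$e_k(B',a)+u_k(B\setminus B',a)\le e_k(B,a)+2\kappa\varepsilon\mu(B\setminus B').$$

*Proof.* Put $\Gamma_k(B,a)=\gamma^k(Q_\infty-Q_{c-k})(s_B(k),a_B)$, so that $e_k-u_k=G_k-\Gamma_k$. Since $\gamma^k\sigma(c-k,\infty)\tilde r=\varepsilon$, Lemma 7(a) gives $|G_k|\le\varepsilon$ and $|\Gamma_k|\le\varepsilon$.

For $k<T$ we have $c-k\ge0$. Thus $B$ is a union of dependence blocks, and its next state has the law prescribed by $\mathcal M_B$. The Bellman equations give $\Gamma_k(B,a(k))=\mathbb E_kG_{k+1}(B)$, which proves (a).

For (b), we show that replacing $B$ by $B'$ changes each of $G_k$ and $\Gamma_k$ by at most $\kappa\varepsilon\mu(B\setminus B')$.

In the standard model, apply Lemmas 6 and 8 to the sets $B\setminus B'$ and $B'$. They bound the change by
$$\gamma^k\sigma(c-k,\infty)\,w(B\setminus B')\le3\varepsilon\mu(B\setminus B').$$
In the generalized model, the change is zero if $B=B'$. Otherwise it is at most $2\varepsilon\le6n\varepsilon\mu(B\setminus B')$.

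It follows that $e_k-u_k$ changes by at most $2\kappa\varepsilon\mu(B\setminus B')$. Additivity of $u_k$ gives the stated inequality. ∎

**Lemma 11.** *Let $\mathcal N=B_0\supseteq B_1\supseteq\dots\supseteq B_T$ be random sets. Suppose each $B_{k+1}$ is a union of cells at step $k$ and is determined before the transition from step $k$. Then*
$$\Big|\Lambda-\mathbb E\sum_{k<T}\big[e_k(B_{k+1})+u_k(\mathcal N\setminus B_{k+1})\big]\Big|\le2\kappa\varepsilon\,\mathbb E\,\mu(\mathcal N\setminus B_T).$$

*Proof.* Let $J=\mathbb E\sum_k[e_k(B_{k+1})-u_k(B_{k+1})]$. Let $J_0$ be the same quantity with every set equal to $\mathcal N$. By additivity of $u_k$, the left side of the claim is $|J_0-J|$.

Lemma 10(a) and telescoping give
$$J=G_0(\mathcal N)-\mathbb E\,G_T(B_T)+\mathbb E\sum_{k<T}\big[G_k(B_{k+1})-G_k(B_k)\big],\qquad J_0=G_0(\mathcal N)-\mathbb E\,G_T(\mathcal N).$$
By Lemma 10(b), $|G_T(\mathcal N)-G_T(B_T)|\le\kappa\varepsilon\mu(\mathcal N\setminus B_T)$. The sum obeys the same bound, because the sets $B_k\setminus B_{k+1}$ partition $\mathcal N\setminus B_T$. ∎

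**Lemma 12.** *Let $f:[0,K]\to[0,1]$ be nonincreasing and let $b>0$. Suppose $\int_\lambda^Kf\le\alpha+bf(\lambda)$ for all $\lambda\in[0,K]$. Then*
$$\frac K2\,f(K)\le\alpha+b\,e^{-K/(2b)}.$$

*Proof.* The function $\psi(\lambda)=\int_\lambda^Kf-\alpha$ is Lipschitz and satisfies $\psi\le-b\psi'$ almost everywhere. Hence $e^{\lambda/b}\psi(\lambda)$ is nonincreasing. Since $\psi(0)\le b$, we obtain
$$\frac K2f(K)-\alpha\le\psi(K/2)\le b\,e^{-K/(2b)}.\qquad\blacksquare$$
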